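# Warped lighthouse fields and minimax estimation of local orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lighthouse field is a fractional Gaussian field whose spectrum is restricted to a double cone. Composing it with a deformation of the plane gives a texture whose cone turns and opens from point to point. We study how accurately this local cone can be recovered from one $N\times N$ image. The Jacobian matrix of the deformation is nondegenerate and lies in a Hölder ball of order $s\ge1$, and the loss is the mean angular error on an interior square. For a Hurst index $H<1/2$, we prove that the minimax rate is $N^{-3s/(2s+3)}$. For $H\ge1/2$ and $s(2H-1)\le1+H$, it is $N^{-s(1+H)/(s+1+H)+o(1)}$. For the remaining pairs $(s,H)$ our bounds do not match, but they show that the exponent changes at $H=1/2$ for every $s\geq 1$. All these rates are polynomially faster than the classical nonparametric rate $N^{-s/(s+1)}$, and faster than $1/N$ when $s>3$. The upper bounds are attained by one estimator, which knows the Hölder ball but neither the Hurst index nor the opening of the cone.

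**Keywords:** Gaussian field, Anisotropy, Lighthouse field, Local orientation, Deformation, Minimax rate.

**2020 Mathematics Subject Classification.** Primary: 62M40, 62C20. Secondary: 60G22, 60G60, 62G05.

## 1. Introduction

Self-similar Gaussian fields are standard models for rough textures, such as mammograms and bone radiographs. Bonami and Estrade [6] made them directional by letting the spectral density depend on the angle. The simplest such model keeps the spectrum of the fractional Brownian field inside a double cone and removes the rest. It is the elementary field of [5], called a lighthouse field by Biermé, Carré, Lacaux and Launay [4]. These authors estimate its parameters from the monogenic signal of an $N\times N$ image. They obtain the rate $1/N$ for the Hurst index and for the coherence index, which encodes the opening of the cone.

In a real image the orientation is rarely constant, and a main purpose of the monogenic signal [8] is to follow it from point to point. Polisano, Clausel, Perrier and Condat [14] define local orientation through tangent fields, and build textures with varying orientation by warping an elementary field. This raises a basic question: how accurately does one image determine its local orientation and its local degree of anisotropy?

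Deformed random fields entered spatial statistics with [15]. Inference on the deformation is studied in [11, 7, 2, 1, 9]. The result closest to ours is that of Anderes and Chatterjee [1], who prove strong consistency from one realization of a deformed isotropic field. We know of no earlier minimax rate for warped lighthouse fields. The natural guess, for an orientation of smoothness $s$, is the regression rate $N^{-s/(s+1)}$ for $N^2$ observations in the plane [16]. It is also what the usual bias–variance calculation suggests for a locally averaged structure tensor.

We show that this guess is wrong for every Hurst index. Let the Jacobian matrix of the deformation be nondegenerate and range over a Hölder ball of order $s\ge1$. The minimax mean angular error on an interior square is then governed by

$$N^{-s\gamma/(s+\gamma)},\qquad \gamma=\max\left(\tfrac32,\,1+H\right),$$

whereas the classical rate corresponds to $\gamma=1$. We prove this up to constants when $H<1/2$. We prove it up to a factor $N^{o(1)}$ when $H\ge1/2$ and $s(2H-1)\le1+H$.

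Two mechanisms explain the two values of $\gamma$. We describe them informally, for a window of side $L$ pixels.

* **The edges of the cone.** They create thin ridges in the covariance, of height $1/L$ at distance $L$. About $L^3$ pairs of pixels lie on these ridges, so a displacement of $L^{-1/2}$ pixel is detectable. For stationary time series, it is known that a spectral singularity can be located unusually fast [10].
* **The dark zone outside the cone.** It contains only aliasing noise, and an error on the deformation moves energetic low frequencies into it. This reveals displacements of $L^{-H}$ pixel.

The angular resolution is thus $L^{-\gamma}$, to be balanced against the bias $(L/N)^s$.

Section 2 defines the model and Section 3 states the main theorem. Section 4 bounds the information carried by a small change of deformation, and Section 5 defines the estimator. Sections 6 and 7 make the two mechanisms rigorous. The proofs are gathered in Appendix A.

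## 2. Warped lighthouse random fields

Write $\Theta(\alpha)=(\cos\alpha,\sin\alpha)$ and $C_\delta=\{r\Theta(\alpha):r\in\mathbb R,\ |\alpha|\le\delta\}$.

**Definition 2.1.** Let $H\in(0,1)$ and $\delta\in(0,\pi/2)$. The *lighthouse field* $X=X_{H,\delta}$ is the continuous centered Gaussian field with stationary increments, $X(0)=0$, and spectral density $f(\xi)=\mathbf 1_{C_\delta}(\xi)|\xi|^{-2H-2}$.

Thus, for every complex measure $\nu$ with zero total mass and a finite first moment,

$$\mathbb E\Big|\int X\,d\nu\Big|^2=\int_{\mathbb R^2}|\widehat\nu(\xi)|^2f(\xi)\,d\xi,\qquad \widehat\nu(\xi)=\int e^{-ix\cdot\xi}\,d\nu(x).\tag{1}$$

With $c_H=4\int_0^\infty(1-\cos r)r^{-2H-1}dr$, the variogram is

$$v(x)=\mathbb EX(x)^2=c_H\int_{-\delta}^{\delta}|x\cdot\Theta(\alpha)|^{2H}d\alpha.\tag{2}$$

Polar coordinates show that it is $C^1$ in $(H,\delta,x)$ for $x\ne0$.

Fix $s\ge1$, $M>1$ and a compact rectangle $\mathcal K\subset(0,1)\times(0,\pi/2)$. The $C^s$ norm of a function is the largest of the sup norms of its derivatives of order at most $\lceil s\rceil-1$ and of the $(s+1-\lceil s\rceil)$-Hölder seminorms of those of order $\lceil s\rceil-1$. Let $\mathcal D$ be the set of maps $\Phi:\mathbb R^2\to\mathbb R^2$ such that $\Phi(0)=0$, $\det D\Phi\ge1/M$, and the entries of $D\Phi$ have $C^s$ norm at most $M$. By Hadamard's global inversion theorem, these maps are uniformly bi-Lipschitz diffeomorphisms.

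**Definition 2.2.** For $\vartheta=(H,\delta,\Phi)\in\mathcal K\times\mathcal D$, put $\Phi_N=N\Phi(\cdot/N)$. The *warped lighthouse image* is

$$Y(k)=X_{H,\delta}(\Phi_N(k)),\qquad k\in\mathcal G_N=\{0,\dots,N-1\}^2.$$

Its law is denoted by $P_\vartheta$.

The tangent field of $X\circ\Phi$ at $x$ is $X(D\Phi(x)\,\cdot)$. Its spectral support is the *local cone* $D\Phi(x)^TC_\delta$, whose edges have directions

$$\theta_\pm(x)=\arg\big(D\Phi(x)^T\Theta(\pm\delta)\big)\in\mathbb R/\pi\mathbb Z.$$

Knowing $\theta=(\theta_-,\theta_+)$ amounts to knowing the axis of this cone, which we call the local orientation, and its opening. If $D\Phi(x)$ is a similarity, the axis is the Riesz orientation of [14, 4]. In general the two may differ. Replacing $\Phi$ by $-\Phi$ changes neither $P_\vartheta$ nor $\theta$.

We often use the *edge coordinates* $E_\delta x=(\Theta(-\delta)\cdot x,\Theta(\delta)\cdot x)$. Put

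$$\widetilde X=X\circ E_\delta^{-1},\qquad U=E_\delta\Phi_N,\qquad\text{so that}\quad Y(k)=\widetilde X(U(k)).$$

The spectral density of $\widetilde X$ is $\mathbf 1_{\omega_1\omega_2\ge0}$ times a smooth positive function, homogeneous of degree $-2H-2$. The angles $\theta_-(x)$ and $\theta_+(x)$ are the directions of $\nabla U_1(Nx)$ and $\nabla U_2(Nx)$.

## 3. Minimax rates for the local cone

With distances taken in $\mathbb R/\pi\mathbb Z$, the loss and the minimax risk are

$$\mathcal L(\theta',\theta)=\int_{[1/4,3/4]^2}\big(|\theta'_--\theta_-|+|\theta'_+-\theta_+|\big)\,dx,\qquad R_N=\inf_{\widehat\theta}\sup_{\Phi\in\mathcal D}\mathbb E_{(H,\delta,\Phi)}\,\mathcal L(\widehat\theta,\theta).$$

The infimum is over all estimators, which may know $(H,\delta)$. Set

$$\gamma=\max\left(\tfrac32,1+H\right),\qquad K=N^{\gamma/(s+\gamma)},\qquad L=N/K,\qquad r_N=K^{-s}=L^{-\gamma}.$$

Put $\Lambda_N=\log N$ if $H=1/2$, and $\Lambda_N=1$ otherwise. Throughout, $N$ is large. Implied constants may depend on $s,M,\mathcal K,H$ and $\varepsilon$, but not on $N$ or on the deformations.

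**Theorem 3.1.** *Let $s\ge1$, $M>1$ and $(H,\delta)\in\mathcal K$.*

(i) *If $H<1/2$, then $R_N\asymp N^{-3s/(2s+3)}$.*

(ii) *If $H\ge1/2$, then for every $\varepsilon>0$,*
$$\Lambda_N^{-1/2}\,r_N\lesssim R_N\lesssim N^\varepsilon\big(r_N+KN^{-3/2}\big).$$
*In particular, if $s(2H-1)\le1+H$, then $R_N=N^{-s(1+H)/(s+1+H)+o(1)}$.*

(iii) *The upper bounds hold for the estimator of Section 5, which depends only on $(s,M,\mathcal K)$.*

*Proof.* In Appendix A. □

**Remark 3.2.** The condition in (ii) holds for every $H$ when $s\le2$, and for every $s$ when $H=1/2$. When it fails, we do not determine the exact rate. However, for all $H>1/2$ and $s\ge1$, both $r_N$ and $KN^{-3/2}$ are polynomially smaller than $N^{-3s/(2s+3)}$. The transition at $H=1/2$ therefore occurs for every $s\geq1$.

**Remark 3.3.** For $s>\min(3,1+1/H)$, the risk is $o(1/N)$. A varying cone is then recovered at a faster rate than the one obtained in [4] for a constant opening.

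## 4. Displacement of the sampling sites

The following bound on the Kullback–Leibler divergence is used for both halves of Theorem 3.1. Its proof couples two images by transporting the driving white noise with the deformation.

**Proposition 4.1.** *Let $\vartheta=(H,\delta,\Phi)$ and $\vartheta'=(H',\delta',\Phi')$ belong to $\mathcal K\times\mathcal D$, with $|H-H'|+|\delta-\delta'|\le N^{-8}$. Assume that on $[0,1]^2$*
$$|D\Phi-D\Phi'|\le\eta,\qquad|\Phi-\Phi'|\le\eta/K,$$
*where $\eta L$ is below a small enough constant. Then*
$$\mathrm{KL}(P_\vartheta\|P_{\vartheta'})\lesssim\Lambda_NK^2(\eta/r_N)^2+N^{-4}.$$

*Proof.* In Appendix A. □

The proof also shows that, for every $\vartheta$, the vector $(Y(k))_{k\ne0}$ has a density $p_\vartheta$.

## 5. Inference based on the penalized likelihood

A bounded subset of $C^{s+1}([0,1]^2)$ has uniform $t$-nets of log-cardinality $O(t^{-2/(s+1)})$, see [13]. For $1\le2^j\le N$, we can therefore choose a $2^{-j(s+1)}$-net $\mathcal D_j\subset\mathcal D$, for the sup norm on $[0,1]^2$, with $\log|\mathcal D_j|\lesssim4^j$. Let $\mathcal K_N\subset\mathcal K$ be an $N^{-8}$-net for the $\ell^1$ distance, with $\log|\mathcal K_N|\lesssim\log N$. Put $\mathrm{pen}(j)=\log(2^{j+1}|\mathcal K_N||\mathcal D_j|)$.

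Let $(\widehat\jmath,\widehat\vartheta)$ maximize

$$\log p_{\vartheta'}(Y)-2\,\mathrm{pen}(j)\qquad\text{over } j\text{ and }\vartheta'\in\mathcal K_N\times\mathcal D_j.$$

Our estimator $\widehat\theta$ is the local cone of $\widehat\vartheta$. We first control the Bhattacharyya divergence

$$B(\vartheta,\vartheta')=-\log\int\sqrt{p_\vartheta p_{\vartheta'}},$$

by combining Proposition 4.1 with the minimum complexity argument of [3, 18].

**Proposition 5.1.** *Uniformly in $\Phi\in\mathcal D$, we have $\mathbb E_\vartheta B(\vartheta,\widehat\vartheta)\lesssim\Lambda_NK^2$.*

*Proof.* In Appendix A. □

It remains to show that close laws have close local cones. This deterministic problem is the core of the paper.

## 6. Inference using the edges of the cone

In Sections 6 and 7, we fix $\vartheta,\vartheta'\in\mathcal K\times\mathcal D$. Primes mark the objects attached to $\vartheta'$, while $K$, $L$ and $r_N$ are those of $\vartheta$. Put

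$$B=B(\vartheta,\vartheta'),\qquad\beta^2=B/N^2+L^{-2}.$$

### 6.1. Preliminary estimates

**Lemma 6.1.** (i) *If a linear image of $Y$ has covariance matrices $\Gamma$ and $\Gamma'$ of operator norm at most $A$, then $\|\Gamma-\Gamma'\|_{HS}^2\le16A^2B$.*

(ii) *If $\mathbb E|T|^2\ge3\,\mathbb E'|T|^2$ for all $T$ in a $d$-dimensional complex space of linear forms in $(Y(k))_{k\neq0}$, then $d\le16B$.*

**Lemma 6.2.** *For $k\in\mathcal G_N$, let $\mu_k$ be a complex measure that annihilates affine functions, has total variation at most $A$, and is supported within distance $A$ of $k$. Then, uniformly over $\mathcal K\times\mathcal D$,*
$$\mathbb E\Big|\sum_ka_k\int X\circ\Phi_N\,d\mu_k\Big|^2\le C_A\sum_k|a_k|^2.$$

For a finitely supported real filter $a$ on $\mathbb Z^2$ that annihilates affine functions, let $\Gamma_a(k,l)$ be the covariance of the filtered image $\sum_na(n)Y(k+n)$, wherever it is defined. The two lemmas give

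$$\sum_{k,l}|\Gamma_a(k,l)-\Gamma'_a(k,l)|^2\le C_aN^2\beta^2.\tag{3}$$

Except in Theorems 6.5 and 7.2, we assume from now on that $\beta$ is below a small constant $\beta_0$.

**Lemma 6.3.** *Let $Q=[1/8,7/8]^2$. After replacing $\Phi'$ by $-\Phi'$ if necessary,*
$$|H-H'|+|\delta-\delta'|+\|D\Phi-D\Phi'\|_{L^2(Q)}\lesssim\beta,\qquad\sup_Q|D\Phi-D\Phi'|\lesssim\sqrt\beta.$$

*Proofs.* In Appendix A. □

### 6.2. Drift along the ridges

Let $\Omega_0\subset\Omega_1\subset\Omega$ be the images under $U'$ of $N[1/4,3/4]^2$, $N[1/5,4/5]^2$ and $NQ$. Their boundaries are at mutual distance $\gtrsim N$. Define

$$S=U\circ U'^{-1},\qquad h=S-\mathrm{id},\qquad\kappa=|Dh|.$$

Lemma 6.3 gives

$$N^{-2}\int_\Omega\kappa^2\lesssim\beta^2,\qquad\sup_\Omega\kappa\lesssim\sqrt\beta.\tag{4}$$

The map $S$ is uniformly bi-Lipschitz, and $DS(N\,\cdot)$ is bounded in $C^s$. Hence $\kappa$ is $O(1/N)$-Lipschitz. Moreover, if $\Pi_z$ is the Taylor polynomial of $h$ at $z$ of degree $\lceil s\rceil$,

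$$|h(y)-\Pi_z(y)|\lesssim|y-z|^{s+1}N^{-s}.\tag{5}$$

Since $\nabla U_2=\partial_1S_2\,\nabla U'_1+\partial_2S_2\,\nabla U'_2$, we have

$$\int_{[1/4,3/4]^2}|\theta_+-\theta'_+|\lesssim N^{-2}\int_{\Omega_0}|\partial_1h_2|.\tag{6}$$

Exchanging the coordinates gives the same statement for $\theta_-$, so we only treat $\theta_+$. With $e_1=(1,0)$, introduce the *drift*

$$m(z,t)=h_2(z+te_1)-h_2(z),\qquad m^*(z,t)=\sup_{0\le u\le t}|m(z,u)|.$$

It measures how far a level line of $U_2$ departs from one of $U_2'$ over a length $t$. For a function $F(z,t)$, let $\langle F\rangle_\ell$ be $(N^2\ell)^{-1}$ times its integral over the pairs such that $\ell\le t\le2\ell$ and $[z,z+te_1]\subset\Omega$.

**Proposition 6.4.** *There is $c>0$ such that, for $1\le\ell\le cN$,*

$$\langle|m|\rangle_\ell\lesssim\beta\sqrt\ell+\ell^{-1}+\ell\beta^2\log^2N,\tag{7}$$

$$\langle\min(|m|,m^2)\rangle_\ell\lesssim\ell^{-2}+\ell\beta^2\log^2N,\tag{8}$$

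$$\langle\mathbf 1_{m^*>2\log N}\rangle_\ell\lesssim\ell\beta^2\log^2N.\tag{9}$$

**Theorem 6.5.** *For all $\vartheta,\vartheta'\in\mathcal K\times\mathcal D$,*
$$\mathcal L(\theta',\theta)\lesssim r_N+\beta L^{-1/2}+\beta^2\log^2N.$$

*Proofs.* In Appendix A. □

## 7. Inference using the dark zone

Let $H\ge1/2$ and $W=N^\varepsilon$, with $\varepsilon>0$ small. Fix a Schwartz function $u$ on $\mathbb R$ whose Fourier transform is positive on $(1/8,2)$ and zero elsewhere. Consider the wavelet coefficients of the drift,

$$d_\ell(z)=\int_{\mathbb R}u(x)^2\,m(z,\ell x)\,dx.$$

A large coefficient produces a local filter that sees only aliasing noise under $\vartheta'$, but sees the texture under $\vartheta$. Lemma 6.1(ii) limits the number of such filters.

**Proposition 7.1.** *For $L\le\ell\le N/W^2$,*
$$N^{-2}\int_{\Omega_1}|d_\ell|\lesssim W^4\ell\,\big(r_N+\beta^2L^{1-H}\big).$$

**Theorem 7.2.** *For all $\vartheta,\vartheta'\in\mathcal K\times\mathcal D$ with $H\ge1/2$, and every $\varepsilon>0$,*
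$$\mathcal L(\theta',\theta)\lesssim N^\varepsilon\big(r_N+\beta^2L^{1-H}+\beta N^{-1/2}\big).$$

*Proofs.* In Appendix A. □

## 8. Conclusion

The local cone of a warped lighthouse texture can be estimated polynomially faster than an ordinary function of the same smoothness. The rate is set by the spectral edges when $H<1/2$, and the dark zone improves it further when $H>1/2$.

Two questions remain open. The first is the exact rate when $s(2H-1)>1+H$. The second is computational, since our estimator requires an exhaustive search. The proofs suggest that a practical method should correlate filtered pixels at long range along the ridges, and measure the energy outside the local cone.

## Appendix A. Proofs

### Proof of Proposition 4.1

*Kernels.* Put $\mathsf E(y)=(1+|y|)^{-1}(1+\min_\pm|\Theta(\pm\delta)\cdot y|)^{-3}$. If $g\in C_c^\infty(\mathbb R^2\setminus\{0\})$, the inverse Fourier transform $b$ of $g\mathbf 1_{C_\delta}$ satisfies

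$$|b|+|\nabla b|\lesssim\mathsf E.\tag{10}$$

Indeed, pass to edge coordinates and use a partition of unity. Up to symmetry, $g$ is supported in $\{\omega_2>0\}$ and the indicator is $\mathbf 1_{\omega_1\geq0}$. Integrating by parts up to once in $\omega_1$ and four times in $\omega_2$ gives the bound $(1+|y_1|)^{-1}(1+|y_2|)^{-4}$, hence (10). Direct integration gives

$$\int\mathsf E(y)^2\big(1+\min(|y|,\lambda)\big)^2dy\lesssim\lambda\qquad(\lambda\ge1).\tag{11}$$

Since $\mathsf E$ varies by a bounded factor on unit discs, (11) also holds for sums over uniformly separated sets.

The sites $y_k=\Phi_N(k)$ are uniformly separated, and so are the sites $y'_k$. Extend $y_k\mapsto y'_k-y_k$, coordinate by coordinate, to a map $d$ on $\mathbb R^2$ with sup norm $O(\eta L)$ and Lipschitz constant $O(\eta)$. Both are at most $1/2$ by assumption, and

$$|d(y)-d(z)|\lesssim\eta\min(|y-z|,L).\tag{12}$$

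*Splitting.* Let $\chi\ge0$ be smooth, radial and supported in $\{1/2\le|\xi|\le2\}$, with $\sum_{j\in\mathbb Z}\chi(2^j\xi)^2=1$ for $\xi\neq0$. Let $X_j$ be independent stationary Gaussian fields with spectral densities $\chi(2^j\cdot)^2f$. Put

$$X^\sharp=\sum_{j<0}X_j,\qquad X^\flat=\sum_{j\ge0}(X_j-X_j(0)),\qquad Z_k=X^\sharp(y_k)+X^\flat(y_k).$$

Then $Y$ has the law of $(Z_k-Z_0)_k$.

The covariance matrix $\Sigma$ of $(X^\sharp(y_k))_k$ satisfies $\Sigma\succeq2\sigma^2I$, with $\sigma>0$ uniform over $\mathcal K\times\mathcal D$. This is Ingham's argument [12]. Take a disc of radius $R$ in $C_\delta\cap\{|\xi|>2\}$. Bound $f$ from below by a multiple of a smooth bump of integral one supported in this disc, with Fourier transform $O((1+R|y|)^{-3})$. For $R$ large and fixed, the resulting Gram matrix has unit diagonal and off-diagonal absolute row sums at most $1/2$.

So $Z$ is the sum of two independent vectors: one with covariance $\Sigma-\sigma^2I$, and $(X^\flat(y_k))_k$ plus a white noise of variance $\sigma^2$. By data processing, the divergence is at most the sum of the divergences of these two parts. For the first part, use the Gaussian formula and $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$. For the second, use joint convexity of KL. For any coupling of $X^\flat$ and $X'^\flat$, we get

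$$\mathrm{KL}(P_\vartheta\|P_{\vartheta'})\le\frac{\|\Sigma-\Sigma'\|_{HS}^2}{2\sigma^4}+\frac1{2\sigma^2}\sum_k\mathbb E|X^\flat(y_k)-X'^\flat(y'_k)|^2.\tag{13}$$

After optimizing the coupling, each term is the square of a distance. We may therefore change $(H,\delta)$ and $\Phi$ separately.

Changing $(H,\delta)$ modifies each entry of $\Sigma$ by $O(N^{-8})$. Using the same spectral noise for both fields, each expectation in (13) is then $\lesssim N^2\int_{|\xi|\le2}|\xi|^2(\sqrt f-\sqrt{f'})^2\lesssim N^{-6}$. The total cost is $O(N^{-4})$. Assume now that $(H',\delta')=(H,\delta)$.

*High frequencies.* By (10) and scaling, for $|y|$ bounded below, the gradient of the covariance function of $X^\sharp$ is

$$\lesssim\sum_{j<0}2^{j(2H-1)}\mathsf E(2^{-j}y)\lesssim\sum_{j<0}2^{2jH}\mathsf E(y)\lesssim\mathsf E(y).$$

The diagonals of $\Sigma$ and $\Sigma'$ agree. Hence (11) and (12) give $\|\Sigma-\Sigma'\|_{HS}^2\lesssim N^2\eta^2L$.

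*Low frequencies.* For $1\le2^j\le L$, write $X_j(y)=\int b_j(y-z)\,\mathcal W_j(dz)$. Here $\mathcal W_j$ is a white noise, $b_j=2^{j(H-1)}b(2^{-j}\cdot)$, and $b$ satisfies (10). The map $T=\mathrm{id}+d$ is a bi-Lipschitz homeomorphism with Jacobian $J=1+O(\eta)$. By a change of variables,

$$X'_j(y)=\int b_j(y-Tz)\sqrt{J(z)}\,\mathcal W_j(dz)$$

has the same law as $X_j$. By (10)–(12),

$$\mathbb E|X'_j(Ty)-X_j(y)|^2\lesssim2^{2jH}\eta^2\int\mathsf E(z)^2\big(1+\min(|z|,2^{-j}L)\big)^2dz\lesssim\eta^2L\,2^{j(2H-1)}.$$

This also applies at $y=0$, where $T0=0$. For $2^j>L$, take $X'_j=X_j$. The same mean square is then $\lesssim\eta^2L^22^{j(2H-2)}$.

The sum over $j\ge0$ is $\lesssim\Lambda_N\eta^2L^{2\gamma-2}$. Since $L\le L^{2\gamma-2}$ and $N^2L^{2\gamma-2}=K^2r_N^{-2}$, the result follows from (13). □

### Proof of Proposition 5.1

For each candidate $(j,\vartheta')$, the variable $e^{B(\vartheta,\vartheta')-\mathrm{pen}(j)}\sqrt{p_{\vartheta'}/p_\vartheta}$ has expectation $e^{-\mathrm{pen}(j)}$. These expectations sum to at most one, so the variable attached to the selected candidate has expectation at most one. By Jensen's inequality and the definition of $\widehat\vartheta$, every candidate satisfies

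$$\mathbb E B(\vartheta,\widehat\vartheta)\le\mathbb E\Big[\mathrm{pen}(\widehat\jmath)+\tfrac12\log\frac{p_\vartheta}{p_{\widehat\vartheta}}\Big]\le\mathrm{pen}(j)+\tfrac12\mathrm{KL}(P_\vartheta\|P_{\vartheta'}).$$

Take $K\le2^j<2K$, and let $\vartheta'$ consist of nearest points of the nets. Then $|\Phi-\Phi'|\le K^{-s-1}$ on $[0,1]^2$. On each subsquare of side $1/K$, the map $\Phi-\Phi'$ is within $O(K^{-s-1})$ of its Taylor polynomial at any point of the subsquare. Equivalence of norms on polynomials gives $|D\Phi-D\Phi'|\lesssim K^{-s}$. Apply Proposition 4.1 with $\eta=Cr_N$, noting that $r_NL\to0$ and $\mathrm{pen}(j)\lesssim K^2$. □

### Proof of Lemma 6.1

Let $V,V'$ be the covariance matrices of $(Y(k))_{k\ne0}$. Let $\tau_i$ be the eigenvalues of $\Delta=(V+V')^{-1/2}(V-V')(V+V')^{-1/2}$. Simultaneous diagonalization gives

$$B=-\tfrac14\sum_i\log(1-\tau_i^2)\ge\tfrac14\|\Delta\|_{HS}^2.$$

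In (i), $\Gamma-\Gamma'=G\Delta G^T$ for a matrix $G$ with $GG^T=\Gamma+\Gamma'$. Hence $\|\Gamma-\Gamma'\|_{HS}\le2A\|\Delta\|_{HS}$. In (ii), $V-V'\succeq\frac12(V+V')$ on a space of dimension $d$. By the min–max principle, at least $d$ of the $\tau_i$ are at least $1/2$. □

### Proof of Lemma 6.2

Call a family $(\nu_k)$ *local* if each $\nu_k$ has bounded total variation and is supported at bounded distance from $y_k=\Phi_N(k)$. For such a family, $\nu=\sum a_k\nu_k$ and $R\ge1$, Schur's test gives

$$\int_{|\xi|\le R}|\widehat\nu|^2\lesssim\int|\widehat\nu|^2e^{-|\xi|^2/R^2}\lesssim R^2\iint e^{-|y-z|^2/4}\,d|\nu|(y)\,d|\nu|(z)\lesssim R^2\|a\|^2.\tag{14}$$

Let $\nu_k$ be the image of $\mu_k$ under $\Phi_N$, and use (1). By (14) on dyadic annuli, the frequencies $|\xi|\ge1$ contribute $O(\|a\|^2)$.

For $|\xi|\le1$, Taylor's formula with integral remainder gives

$$\widehat\nu_k(\xi)=-i\,(\xi\cdot\zeta_k)\,e^{-i\xi\cdot y_k}+\sum_{p,q}\xi_p\xi_q\,\widehat{\nu_k^{pq}}(\xi).$$

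Each family $(\nu_k^{pq})_k$ is local. Moreover $\zeta_k=\int\Phi_N\,d\mu_k=O(1/N)$, because $D\Phi_N$ is $O(1/N)$-Lipschitz. Since $|\xi|^4f$ is bounded on the unit disc, the second-order terms contribute $O(\|a\|^2)$ by (14).

For the first-order term, use (14) and $|\xi|^2f\le N^{2H}$ when $|\xi|\ge1/N$. When $|\xi|<1/N$, use $\sum|a_k|\le N\|a\|$ and $\int_{|\xi|<1/N}|\xi|^2f\lesssim N^{2H-2}$. Both contributions are $O(N^{2H-2}\|a\|^2)$. □

### Proof of Lemma 6.3

Let $a$ be the five-point Laplacian, whose symbol $\widehat a$ vanishes only on $2\pi\mathbb Z^2$. For $\det A>0$, the field $X(A\,\cdot)$ has spectral density $f_A=(\det A)^{-1}f(A^{-T}\cdot)$. Its filtered covariances are

$$g_n(H,\delta,A)=\int e^{in\cdot\xi}|\widehat a(\xi)|^2f_A(\xi)\,d\xi,\qquad n\in\mathbb Z^2.$$

They are $C^1$ in the parameters, by (2). We claim that $(g_n)_n$ determines $(H,\delta,\pm A)$ and has an injective differential.

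Let $\sigma$ be either the difference of two densities $f_A$, or a directional derivative of $f_A$ in $(H,\delta,A)$. In the second case, $\sigma$ is a measure with a singular part on the edges. If the corresponding differences or derivatives of all the $g_n$ vanish, then the periodization of $\sigma$ vanishes off $2\pi\mathbb Z^2$. Since $\sigma$ has finite variation on $\{|\xi|\ge1\}$, it then has finite variation on $\{0<|\xi|<1\}$. In polar coordinates, $\sigma$ is a sum of angular measures multiplied by $r^{-2H-1}dr$, $r^{-2H'-1}dr$ or $r^{-2H-1}\log r\,dr$. Finite variation near the origin forces $\sigma=0$.

For a difference, this gives $H=H'$. The matrix $O=A'A^{-1}$ then satisfies $|O^{-T}\xi|^{2H+2}\det O=|\xi|^{2H+2}$ on an open set. So $O$ is a direct similarity whose ratio $\lambda$ satisfies $\lambda^{2H}=1$, that is, a rotation. Equality of the supports gives $\delta=\delta'$ and $O=\pm I$.

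For a derivative, put $F=\dot AA^{-1}$. After a linear change of variables, the absolutely continuous part gives

$$-\operatorname{tr}F+(2H+2)\frac{\xi\cdot F\xi}{|\xi|^2}-2\dot H\log|\xi|=0\quad\text{in }C_\delta.$$

Thus $\dot H=0$, and the symmetric part of $F$ is $\lambda I$ with $2H\lambda=0$. Hence $F$ rotates the cone at some speed $\omega$. The singular part gives $\omega\pm\dot\delta=0$, which proves the claim.

Consequently, on compact parameter sets, there is a finite set $\mathcal N$ of lags such that

$$\sum_{n\in\mathcal N}|g_n-g'_n|^2\gtrsim|H-H'|^2+|\delta-\delta'|^2+\min_\pm|A\pm A'|^2.$$

Otherwise, letting $\mathcal N$ increase to $\mathbb Z^2$ and extracting a subsequence would give either two inequivalent parameters with the same $(g_n)_n$, or a unit vector in the kernel of the differential.

For $n\in\mathcal N$, we have $\Gamma_a(k,k+n)=g_n(H,\delta,D\Phi(k/N))+O(1/N)$. Put $D=\min_\pm|D\Phi\pm D\Phi'|$, which is uniformly Lipschitz. Summing over $k$ and using (3) and $1/N\le\beta$, we get

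$$|H-H'|+|\delta-\delta'|+\|D\|_{L^2(Q)}\lesssim\beta.$$

The Lipschitz property gives $\sup_QD^4\lesssim\beta^2$. For $\beta_0$ small, the minimizing sign is therefore constant on the connected set $Q$. □

### Proof of Proposition 6.4

*The ridge.* Let $\widetilde v$ be the variogram of $\widetilde X$, and put $G(\tau)=\operatorname{sgn}(\tau)|\tau|^{2H+1}$. By (2),

$$\widetilde v(1,\tau)=c_H\int_{-\delta}^\delta\Big|\frac{\sin(\delta-\alpha)+\tau\sin(\delta+\alpha)}{\sin2\delta}\Big|^{2H}d\alpha.$$

For small $\tau$, only a neighbourhood of $\alpha=\delta$ gives a nonsmooth contribution. In the variable $x=\sin(\delta-\alpha)/\sin(\delta+\alpha)$, this contribution is $\int_0^{x_0}|x+\tau|^{2H}g(x)\,dx$, with $g$ smooth and $g(0)=c_H\sin2\delta$.

Integrate by parts three times. The boundary terms at $0$ are $-c_*G(\tau)+O(|\tau|^{2H+2})$, where $c_*=c_H\sin(2\delta)/(2H+1)$. The remaining terms have a bounded fourth derivative. By homogeneity, for $y_2$ bounded and $y_1\to+\infty$,

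$$\widetilde v(y)=-c_*\frac{G(y_2)}{y_1}+P(y)+O(y_1^{-2}),\qquad P(y)=\sum_{i=0}^3c_i\,y_1^{2H-i}y_2^i,$$

uniformly over $\mathcal K$.

Let $a$ be a filter as in (3). For pixels $k,l$, write $U(l)-U(k)=(t,\tau)$, $p=\nabla U_2(k)$ and $q=\nabla U_2(l)$. Suppose that $\tau$ is bounded and $t$ is large. Insert the expansion in

$$\Gamma_a(k,l)=-\tfrac12\sum_{n,n'}a(n)a(n')\,\widetilde v\big(U(l+n')-U(k+n)\big).$$

The derivatives of $P$ of order $i$ are $O(t^{2H-i})$, and $a$ annihilates affine functions. Since $t\lesssim N$, the contribution of $P$ is $O(t^{2H-4}+t^{2H-3}/N+t^{2H-2}/N^2)=O(t^{-2})$. As $G$ is $C^1$, linearizing $U_2$ near $k$ and $l$ gives

$$\Gamma_a(k,l)=\frac{c_*}{2t}\,\Xi(\tau;H,p,q)+O(t^{-2}),\qquad\Xi=\sum_{n,n'}a(n)a(n')\,G(\tau+q\cdot n'-p\cdot n).\tag{15}$$

The function $\Xi$ is $C^1$ in all its arguments.

*Choice of the filter.* Fix $R$ large in terms of $M$. Let $a$ be the discrete Laplacian of $n\mapsto\varphi(n/T)$, where $\varphi\in C_c^\infty$ is real with $\int\varphi>0$. As $T\to\infty$,

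$$T^{-2H}\partial_\tau\Xi(\tau;H,p,p)\longrightarrow(2H+1)\iint\Delta\varphi(x)\Delta\varphi(x')\,|p\cdot(x'-x)|^{2H}dx\,dx'.$$

The convergence is uniform for $|\tau|\le R$, for $H$ in our range, and for $p$ in a compact annulus. The limit is a negative multiple of $\int_{\mathbb R}|\widehat{\Delta\varphi}(rp)|^2|r|^{-2H-1}dr>0$. We can thus fix $T$ such that $-\partial_\tau\Xi\gtrsim1$ whenever $|\tau|\le R$ and $|q-p|$ is small. The last condition holds for $t\le4cN$, with $c$ small.

*Reading the drift.* Let $[z,z+te_1]\subset\Omega$, with $t_0\le t\le2cN$ for a large constant $t_0$, and suppose that $|m(z,t)|\le2$. Let $k,l$ be pixels nearest to $U'^{-1}(z)$ and $U'^{-1}(z+te_1)$. Put

$$\bar\kappa=\kappa(z)+\kappa(z+te_1)+\int_0^1\kappa(z+xte_1)\,dx.$$

Then, with $|\tau'|\le R-3$,

$$U'(l)-U'(k)=(t+O(1),\tau'),\qquad U(l)-U(k)=\big(t+O(1+t\bar\kappa),\ \tau'+m+O(\bar\kappa+1/N)\big).$$

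The parameters $(c_*,H,p,q)$ of the two models differ by $O(\bar\kappa+\beta)$. Apply (15) to both models and use the lower bound on $-\partial_\tau\Xi$:

$$|m(z,t)|\lesssim t\,|\Gamma_a(k,l)-\Gamma'_a(k,l)|+\bar\kappa+\beta+1/t.$$

When $|m|>1$, the last term is absorbed for $t_0$ large. Each pair $(k,l)$ comes from a set of $(z,t)$ of bounded measure. Hence (3) and (4) give, for $t_0\le\ell\le cN$,

$$\langle m^2\mathbf 1_{|m|\le2}\rangle_\ell\lesssim\ell\beta^2+\ell^{-2},\qquad\langle\mathbf 1_{1<|m|\le2}\rangle_\ell\lesssim\ell\beta^2.\tag{16}$$

*Large drifts.* Choose $\beta_0$ so small that $m^*\le1$ on segments of $\Omega$ of length at most $2t_0$. This proves the proposition for $\ell<t_0$. Put $\pi_\ell=\langle\mathbf 1_{|m|>1}\rangle_\ell$ and $x_\ell=\langle(|m|-1)_+\rangle_\ell$, which vanish for $\ell<t_0$.

We have $m(z,2t)=m(z,t)+m(z+te_1,t)$. If the left side exceeds $2$ in modulus, one of the two terms exceeds $1$. With (16), this gives

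$$\pi_{2\ell}\le2\pi_\ell+C\ell\beta^2,\qquad x_{2\ell}\le2x_\ell+\pi_{2\ell}.$$

By induction, $\pi_\ell\lesssim\ell\beta^2\log N$ and $x_\ell\lesssim\ell\beta^2\log^2N$. Together with (16) and the Cauchy–Schwarz inequality, this proves (7) and (8).

Finally, $m^*(z,2t)\le\max\{m^*(z,t),m^*(z+te_1,t)\}+|m(z,t)|$. Hence

$$\langle\mathbf 1_{m^*>j+1}\rangle_{2\ell}\le2\langle\mathbf 1_{m^*>j}\rangle_\ell+\pi_\ell.$$

Starting from $j=1$ and $\ell<t_0$, at most $\log_2N$ iterations give (9). □

### Proof of Theorem 6.5

The loss is bounded, so we may assume that $\beta\le\beta_0$. By (5), on $[0,2L]$ the function $m(z,\cdot)$ is within $O(Lr_N)$ of a polynomial of degree at most $\lceil s\rceil$, whose derivative at $0$ is $\partial_1h_2(z)$. Equivalence of norms on polynomials gives

$$|\partial_1h_2(z)|\lesssim L^{-2}\int_L^{2L}|m(z,t)|\,dt+r_N.$$

Integrate over $\Omega_0$, then use (6), (7) and $L^{-2}\le\beta^2$. □

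### Proof of Proposition 7.1

Write $\operatorname{Av}F=N^{-2}\int_{\Omega_1}F$, and call *negligible* a quantity that is $O(N^{-A})$ for every $A$. Since $W\ell=o(N)$, all points within $O(W\ell)$ of $\Omega_1$ lie in $\Omega$. Sum (8) over dyadic lags, using $m(z,-t)=-m(z-te_1,t)$ and $1/\ell\le\ell\beta^2$. This gives

$$\int_{-W}^W\operatorname{Av}\big[\min(|m|,m^2)(\cdot,\ell x)\big]\,dx\lesssim\ell^{-1}+W^2\ell\beta^2\log^2N\lesssim W^3\ell\beta^2.\tag{17}$$

*Dark and bright filters.* Choose real Schwartz functions $p,q$ with spectrum in $[-1/2,1/2]$, such that $\int pq=1$ and $\int x^ipq=0$ for $1\le i\le\lceil s\rceil$. One may take for $q$ the product of $p$ and a suitable polynomial. For $1\le w\le L$, $n\in\{1,2\}$ and $c\in\Omega_1$, define $\varphi_c$ and $\psi_c$ by

$$\varphi_c\big(c+(\ell x_1,wx_2)\big)=u(x_1)p(x_2)e^{-inx_2},\qquad\psi_c\big(S(c)+(\ell x_1,wx_2)\big)=u(x_1)q(x_2)e^{inx_2}.$$

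The spectrum of $\varphi_c$ lies in the dark zone $\{\omega_1\omega_2<0\}$. That of $\psi_c$ lies in $\{\omega_1\omega_2>0,\ |\omega|\lesssim1/w\}$, where the spectral density of $\widetilde X$ is $\gtrsim w^{2H+2}$. Put

$$I_n(c)=\frac1{\ell w}\int\varphi_c(z)\,\psi_c(S(z))\,dz.$$

*Step 1: counting.* We prove that

$$\operatorname{Av}\mathbf 1_{|I_n|\ge Ww^{-1-H}}\lesssim W^2\ell w\beta^2.\tag{18}$$

Call $c$ *straight* if $|m(c,t)|\le4\log N$ for all $|t|\le W\ell$. Otherwise, $m^*(c-W\ell e_1,t)>2\log N$ for all $t\ge2W\ell$. By (9), the points that are not straight contribute $O(W\ell\beta^2\log^2N)$ to (18).

Let $\mathcal R_c=\{|z_1-c_1|\le W\ell,\ |z_2-c_2|\le Ww\}$. The $L^2$ norm of $\varphi_c$ outside $\mathcal R_c$ is negligible. If $c$ is straight, the same holds for $\psi_c\circ S$. For $|z-c|\ge W\ell$, this follows from the bi-Lipschitz property of $S$. For the other points $z\notin\mathcal R_c$, straightness and (4) give

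$$|S_2(z)-S_2(c)|\ge\tfrac12|z_2-c_2|-4\log N\gtrsim Ww.$$

Among the straight points with $|I_n|\ge Ww^{-1-H}$, take a maximal family $\mathcal C$ with disjoint boxes. The doubled boxes cover all these points, so it suffices to show that $|\mathcal C|\le16B$.

For $a\in\mathbb C^{\mathcal C}$, put

$$\varphi=\sum_ca_c\varphi_c,\qquad\psi=\sum_c\frac{\overline{a_cI_n(c)}}{|I_n(c)|}\,\psi_c.$$

There are $O(N^2)$ boxes, so cross terms are negligible. Therefore

$$\|\varphi\|_2^2+\|\psi\|_2^2\lesssim\ell w\|a\|^2,\qquad\Big|\int\varphi\cdot\psi\circ S\Big|\gtrsim\ell w\,Ww^{-1-H}\|a\|^2.$$

Apply (1) to the image of $\varphi(z)\,dz$ under $S$, which has zero total mass. The Parseval and Cauchy–Schwarz inequalities give the first relation below, and the location of the spectrum of $\varphi$ gives the second:

$$\mathbb E\Big|\int\varphi\cdot\widetilde X\circ S\Big|^2\gtrsim w^{2H+2}\,\frac{|\int\varphi\cdot\psi\circ S|^2}{\|\psi\|_2^2}\gtrsim W^2\ell w\|a\|^2,\qquad\int\varphi\,\widetilde X'=0\ \text{ a.s.}\tag{19}$$

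We now approximate these integrals from the pixels. Let $\overline Y$ be the bilinear interpolation of the image, and consider the linear statistic

$$T_a=\int_{[0,N-1]^2}\overline Y(x)\,\varphi(U'(x))\det DU'(x)\,dx.$$

The interpolation error annihilates affine functions. Apply Lemma 6.2 cell by cell, with coefficients equal to the $L^2$ norms of $(\varphi\circ U')\det DU'$ on the cells. The tails of $\varphi$ outside $U'([0,N-1]^2)$ are negligible. Thus, up to an error of mean square $O(\ell w\|a\|^2)$, $T_a$ equals the first integral in (19) under $\vartheta$, and the second under $\vartheta'$.

For large $N$ and $a\ne0$, it follows that $\mathbb E|T_a|^2>3\,\mathbb E'|T_a|^2$. In particular $a\mapsto T_a$ is injective. Lemma 6.1(ii) gives $|\mathcal C|\le16B$, which proves (18).

*Step 2: linearization.* For $z=c+(\ell x_1,wx_2)$, write $h(z)-h(c)=(\ell g_1,wg_2)$. Then

$$I_n(c)=\int u(x_1)p(x_2)\,u(x_1+g_1)q(x_2+g_2)\,e^{ing_2}\,dx.$$

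We have $|e^{2ig}-e^{ig}|\lesssim\min(1,|g|)$ and $|e^{2ig}-e^{ig}-ig|\lesssim\min(|g|,g^2)$. By (5), the moment conditions on $pq$ and $\int u^2=0$,

$$w\int u(x_1)^2(pq)(x_2)\,g_2\,dx=d_\ell(c)+O(Lr_N).$$

Since $u$ and $q$ are bounded and Lipschitz, we obtain

$$|d_\ell|\le w|I_1|+w|I_2|+\mathcal E_w,\qquad\mathcal E_w\lesssim Lr_N+w\int|u(x_1)p(x_2)|\big(\min(|g_2|,g_2^2)+g_1^2\big)\,dx.\tag{20}$$

The region $|x|>W$ is negligible. For $|x|\le W$, (4) gives $\operatorname{Av}g_1^2\lesssim|x|^2\beta^2$. Also $wg_2=m(c,\ell x_1)+\Delta$, where $\Delta$ is a vertical increment of $h_2$ with $\operatorname{Av}\Delta^2\lesssim w^2x_2^2\beta^2$. As $w\ge1$,

$$w\min(|g_2|,g_2^2)\lesssim\min(|m|,m^2)+\Delta^2/w.$$

By (17), $\operatorname{Av}\mathcal E_w\lesssim Lr_N+W^3\ell\beta^2$.

*Step 3: summing over $w$.* Put $t_w=Ww^{-H}$. By (18), (20) and Markov's inequality,

$$t_w\operatorname{Av}\mathbf 1_{|d_\ell|>3t_w}\lesssim W^3\ell\beta^2w^{1-H}+Lr_N.$$

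Sum over dyadic $w\in[1,L]$. The thresholds decrease geometrically from $W$ to order $WL^{-H}=WLr_N$. Hence

$$\operatorname{Av}\big[|d_\ell|\mathbf 1_{|d_\ell|\le3W}\big]\lesssim WLr_N+W^3\ell\beta^2L^{1-H}.$$

Finally, $|m|\le1+\min(|m|,m^2)$. On $\{|d_\ell|>3W\}$, this gives $|d_\ell|\lesssim\int|u(x)|^2\min(|m|,m^2)(\cdot,\ell x)\,dx$. By (17), this set contributes $O(W^3\ell\beta^2)$. Since $L\le\ell$, the proposition follows. □

### Proof of Theorem 7.2

We may assume that $\beta\le\beta_0$, and that $\varepsilon$ is so small that $L\le N/(2W^2)$. Let $\rho$ be a real even Schwartz function with $\widehat\rho=1$ on $[-1,1]$ and $\widehat\rho=0$ outside $[-2,2]$. Put

$$\mathcal A_\ell(z)=\int\rho(x)\,\partial_1h_2(z+\ell xe_1)\,dx=-\frac1\ell\int\rho'(x)\,m(z,\ell x)\,dx.$$

All moments of $\rho$ of positive order vanish, so $\partial_1h_2=\mathcal A_L+O(r_N)$.

Next, $\mathcal A_\ell(z)-\mathcal A_{2\ell}(z)=\ell^{-1}\int\sigma(x)h_2(z+\ell xe_1)\,dx$, where $\sigma$ is a real Schwartz function with spectrum in $\{1/2\le|\omega|\le2\}$. The Fourier transform of $u^2$ is positive on $(1/4,4)$. Hence $\sigma=2\operatorname{Re}(\zeta*u^2)$ for a Schwartz function $\zeta$, and

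$$\mathcal A_\ell(z)-\mathcal A_{2\ell}(z)=\frac2\ell\operatorname{Re}\int\zeta(x)\,d_\ell(z+\ell xe_1)\,dx.$$

Since $|d_\ell|\lesssim\ell$ everywhere, the part $|x|>W$ is negligible. Proposition 7.1 then gives, for $L\le\ell\le N/W^2$,

$$N^{-2}\int_{\Omega_0}|\mathcal A_\ell-\mathcal A_{2\ell}|\lesssim W^4\big(r_N+\beta^2L^{1-H}\big).$$

Let $\ell_*$ be the largest number $2^jL$ not exceeding $N/W^2$. By (17) and the Cauchy–Schwarz inequality,

$$N^{-2}\int_{\Omega_0}|\mathcal A_{\ell_*}|\lesssim\ell_*^{-1}\big((W^3\ell_*\beta^2)^{1/2}+W^3\ell_*\beta^2\big)\lesssim W^3\big(\beta N^{-1/2}+\beta^2\big).$$

Sum the $O(\log N)$ scales and use (6). This proves the bound with $N^{5\varepsilon}$ in place of $N^\varepsilon$, which suffices. □

### Proof of Theorem 3.1

*Upper bounds.* Take $\vartheta'=\widehat\vartheta$. Proposition 5.1 gives $\mathbb E\beta^2\lesssim\Lambda_NL^{-2}$.

If $H<1/2$, Theorem 6.5 bounds the risk by a multiple of $r_N+L^{-3/2}+L^{-2}\log^2N\lesssim r_N$.

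If $H\ge1/2$, Theorem 7.2 bounds it by a multiple of $N^\varepsilon(r_N+L^{-1}N^{-1/2})$, and $L^{-1}N^{-1/2}=KN^{-3/2}$. This term is at most $r_N$ exactly when $K^{s+1}\le N^{3/2}$, that is, when $s(2H-1)\le1+H$.

*Lower bounds.* Let $n=\lfloor K\rfloor$. Divide $[1/4,3/4]^2$ into $n^2$ equal squares with lower left corners $x_i$, and fix a nonzero real $\psi\in C_c^\infty((0,1)^2)$. For $\omega\in\{0,1\}^{n^2}$, put

$$\Phi_\omega(x)=x+\lambda K^{-s-1}\sum_i\omega_i\,\psi\big(2n(x-x_i)\big)\,\Theta(\delta),\qquad\lambda=\lambda_0\Lambda_N^{-1/2}.$$

For $\lambda_0$ small, all these maps belong to $\mathcal D$.

Switching $\omega_i$ turns $\theta_+$, in the $i$-th square, by an angle comparable to $\lambda r_N|\Theta(\delta)^\perp\cdot\nabla\psi|$, with $\nabla\psi$ evaluated at $2n(x-x_i)$. This directional derivative is not identically zero. So the loss between the cones of $\Phi_\omega$ and $\Phi_{\omega'}$ is $\gtrsim\lambda r_Nn^{-2}$ times the Hamming distance of $\omega$ and $\omega'$. By Proposition 4.1 with $\eta=C\lambda r_N$, all pairwise Kullback–Leibler divergences are at most $D=C(\lambda_0^2K^2+1)$.

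The Varshamov–Gilbert lemma provides $J\ge2^{n^2/8}$ words at mutual Hamming distance at least $n^2/8$. By Fano's inequality, any test between them has average error probability at least $1-(D+\log2)/\log J$; see [17, Chapter 2] for both results. This probability exceeds $1/2$ for $\lambda_0$ small and $N$ large. Since $\mathcal L$ satisfies the triangle inequality, $R_N\gtrsim\Lambda_N^{-1/2}r_N$. □

## References

[1] E. Anderes and S. Chatterjee. Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.*, 37(5A):2324–2350, 2009.

[2] E. Anderes and M. L. Stein. Estimating deformations of isotropic Gaussian random fields on the plane. *Ann. Statist.*, 36(2):719–741, 2008.

[3] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37(4):1034–1054, 1991.

[4] H. Biermé, P. Carré, C. Lacaux, and C. Launay. Gaussian random fields and monogenic images. Preprint.

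[5] H. Biermé, L. Moisan, and F. Richard. A turning-band method for the simulation of anisotropic fractional Brownian fields. *J. Comput. Graph. Statist.*, 24(3), 2015.

[6] A. Bonami and A. Estrade. Anisotropic analysis of some Gaussian models. *J. Fourier Anal. Appl.*, 9, 2003.

[7] M. Clerc and S. Mallat. Estimating deformations of stationary processes. *Ann. Statist.*, 31(6):1772–1821, 2003.

[8] M. Felsberg and G. Sommer. The monogenic signal. *IEEE Trans. Signal Process.*, 49(12), 2001.

[9] J. Fournier. Identification and isotropy characterization of deformed random fields through excursion sets. arXiv:1705.08318, 2017.

[10] L. Giraitis, J. Hidalgo, and P. M. Robinson. Gaussian estimation of parametric spectral density with unknown pole. *Ann. Statist.*, 29(4):987–1023, 2001.

[11] X. Guyon and O. Perrin. Identification of space deformation using linear and superficial quadratic variations. *Statist. Probab. Lett.*, 47:307–316, 2000.

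[12] A. E. Ingham. Some trigonometrical inequalities with applications to the theory of series. *Math. Z.*, 41:367–379, 1936.

[13] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. (2)*, 17:277–364, 1961.

[14] K. Polisano, M. Clausel, V. Perrier, and L. Condat. Riesz-based orientation of localizable Gaussian fields. *Appl. Comput. Harmon. Anal.*, 50:353–385, 2021.

[15] P. D. Sampson and P. Guttorp. Nonparametric estimation of nonstationary spatial covariance structure. *J. Amer. Statist. Assoc.*, 87:108–119, 1992.

[16] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10(4):1040–1053, 1982.

[17] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

[18] T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34(5):2180–2210, 2006.
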